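\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ts}{\theta^{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Minimax joint robust estimation]{Minimax joint robust estimation for Lipschitz estimating equations under the Poincar\'e--Miranda condition}
\author{Claude}
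\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax rate for estimating the root of $d\ge2$ coupled estimating equations with heavy-tailed noise. The population system is assumed to be $\kappa$-Lipschitz, to grow at least linearly away from its root, and to satisfy the Poincar\'e--Miranda sign condition on a box. The noise is subject only to pointwise moment bounds. No convexity, gradient structure or continuity of the sample equations is required.

Let $H=d\log\kappa$, and suppose that the noise covariance is bounded by a matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The minimax Euclidean error at confidence $1-\epsilon>5/6$ is then of order
\[
\sqrt{\frac{\lambda_1\log(H/\epsilon)+\lambda_2H}{n}},
\]
provided that $\kappa$ exceeds an absolute constant, $n\gtrsim H+\log(1/\epsilon)$, the box contains $[-1,1]^d$ and the rate is at most one. An analogous formula holds in the maximum norm when each equation has its own scale and its own moment order in $(1,2]$, and it is attained by an estimator that uses neither. Without the sign condition, $\lambda_2$ must be replaced by $\lambda_1$. Thus the sign condition helps exactly one equation, for which it reduces $H$ to $\log H$. For gradient systems and large $n$, by contrast, the dimension enters only through the trace of the covariance bound.

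Our estimator applies the Poincar\'e--Miranda theorem to all equations but one, and bisects the remaining equation along their common zero set. The lower bounds fold an exponentially large segment or square into the parameter space and hide the root among false roots created by the noise.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Data from finance, insurance and genomics often have only a few finite moments. For such data the deviation probabilities of a sample average may decay only polynomially, and estimators built from averages inherit this defect. Robust estimation seeks procedures whose error depends logarithmically on the failure probability under weak moment assumptions; see \cite{LM19b} for a survey.

Many parameters are defined as the root of a system of equations $\E\phi(Z,\theta)=0$. The equations of one system can be very different from each other. An equation for a variance, for example, involves the squares of the quantities that appear in an equation for a mean, and so has half as many moments. This paper asks how accurately such a system can be solved from $n$ observations.

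\subsection{Robust estimation of means and minimizers}

Catoni \cite{Ca12} showed that a real mean can be estimated with nearly Gaussian deviations when the variance is finite and known. Lee and Valiant \cite{LV22} obtained the Gaussian constant without knowledge of the variance, and van Parys and Zwart \cite{PZ26} computed optimal exponents over moment classes. If only $\E|X-\E X|^p\le\sigma^p$ for some $p\in(1,2]$, the optimal error at confidence $1-\epsilon$ has order
\begin{equation}\label{eq:oracle}
\sigma\left(\frac{\log(1/\epsilon)}{n}\right)^{1-1/p},
\end{equation}
and the median of means attains it without using $\sigma$ or $p$ \cite{BCL13,DLLO16}. For vectors with covariance $\Sigma$, Lugosi and Mendelson \cite{LM19a} obtained the Euclidean rate $\sqrt{(\tr\Sigma+\lambda_1\log(1/\epsilon))/n}$, where $\lambda_1$ is the largest eigenvalue of $\Sigma$.

These results have been carried over to risk minimization in two ways. One is to estimate the risk robustly and uniformly, at a cost governed by metric entropy or chaining \cite{BM25,BJL15}. The other is to use convexity and optimize with robust gradient estimates \cite{PSBR20,Zh26}. Foster et al.\ \cite{FSS19} distinguish, for convex problems, between the number of gradient evaluations and the number of observations needed to make a gradient small. Our concern is the second quantity, for systems that need not be gradients.

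\subsection{Joint estimation via coupled equations}

The classical theory of estimating equations is asymptotic and controls the sample equations uniformly in the parameter \cite{Hu67,PP89}. Rohatgi and Syrgkanis \cite{RS22} give finite-sample guarantees for moment equations with corrupted data, under conditions on the Jacobians of the estimating functions.

The closest work, and our starting point, is that of Li, Liu, Sun and Xu \cite{LLSX25}. They estimate a mean or a regression vector together with the noise variance by solving two coupled Catoni type equations. Under a moment of order $2\beta>2$, they prove that with high probability there is a solution near the truth. Their system is not the gradient of a loss, so they replace convexity by the Poincar\'e--Miranda theorem, which produces a root from signs on the boundary of a region. They treat three models, and they expect the method to extend to many other problems with parameters of different kinds.

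This suggests three questions. What is the best accuracy for a general system whose equations have different tails? How much does the Poincar\'e--Miranda condition contribute to that accuracy? And is there a statistical price for leaving the class of gradient systems?

\subsection{Our contributions and methods}

We answer these questions for systems of $d\ge2$ equations whose population version is $\kappa$-Lipschitz and grows at least linearly away from its root. Put $H=d\log\kappa$. Throughout, $\kappa$ exceeds an absolute constant, $\epsilon<1/6$ and $n\gtrsim H+\log(1/\epsilon)$. The lower bounds are for parameter boxes containing $[-1,1]^d$ and are capped at a constant.

\smallskip
\noindent\textbf{(i) The minimax rate under the sign condition.}\enspace
Up to absolute constants, the minimax error in the maximum norm is the sum of two terms (Theorem \ref{thm:max}). The first is \eqref{eq:oracle} for the noisiest equation, with $\log(H/\epsilon)$ in place of $\log(1/\epsilon)$. The second is \eqref{eq:oracle} for the \emph{second} noisiest equation, with $H$ in place of $\log(1/\epsilon)$. The estimator uses $\kappa$, $\epsilon$ and the box. It does not use the scales, the moment orders or the identity of the noisiest equation. In the Euclidean norm the two largest eigenvalues of the covariance bound play the same roles (Theorem \ref{thm:euc}).

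\smallskip
\noindent\textbf{(ii) The value of the sign condition and of gradient structure.}\enspace
Without the sign condition, the noisiest equation also pays the full cost $H$. For gradient systems satisfying the sign condition, and for large $n$, the Euclidean error has no explicit dependence on $d$ (Theorem \ref{thm:roles}). It follows that two noisy equations suffice to make non-gradient systems harder than gradient systems by a factor of order $\sqrt d$, for fixed $\kappa$ and $\epsilon$.

\smallskip
\noindent\textbf{(iii) Topological tools for upper and lower bounds.}\enspace
The upper bound combines robust estimates on nets of all resolutions, in the spirit of \cite{BM25,Bi83}, with a discrete form of Browder's theorem on connected sets of fixed points \cite{Br60,SS23}. The lower bounds borrow the idea of a long thin tube from Hirsch, Papadimitriou and Vavasis \cite{HPV89} and its Euclidean version from Rubinstein \cite{Ru16}. Encoding a graph as a planar vector field goes back to \cite{CD09,Pa94}. Those works concern computation or numbers of function evaluations. They do not bound a sample size, because a single observation gives the value of the estimating function at every parameter. The new ingredient is bounded, unbiased noise under which a false root survives many independent observations.

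\smallskip
The rates are worst-case rates. Our least favourable systems vary on the scale of the error itself, and a fixed smooth system can be much easier. The estimator is not claimed to be computationally efficient, and we report no simulations.

Section \ref{sec:main} states the results. Appendix \ref{app:aux} contains three auxiliary lemmas. Appendices \ref{app:upper} and \ref{app:lower} prove the upper and lower bounds of Theorems \ref{thm:max} and \ref{thm:euc}, and Appendix \ref{app:roles} proves Theorem \ref{thm:roles}.

\subsection{Notation}

The symbol $\|\cdot\|$ denotes either $\|\cdot\|_\infty$ or $\|\cdot\|_2$, with the same choice in every dimension. Distances, Lipschitz constants and closed balls $\cB(x,R)$ refer to this norm. A set is $\delta$-separated if distinct points of it are at distance at least $\delta$. By comparison of volumes, a $\delta$-separated subset of a ball of radius $R$ in $\R^d$ has at most $(1+2R/\delta)^d$ points, and a maximal one has at least $(R/\delta)^d$ points. We write $x_{-j}$ for $x$ with its $j$th coordinate removed, and $[x]_a^b=\min\{b,\max\{a,x\}\}$. The letters $c$ and $C$ denote positive absolute constants, not necessarily the same at each occurrence.

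\section{Joint robust estimation for general systems}\label{sec:main}

\subsection{Equations with heterogeneous moments}

Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z$, let $\Theta=\prod_{j=1}^d[a_j,b_j]$ be a known box with $d\ge2$, and let $\phi(Z,\theta)\in\R^d$ be integrable for each $\theta\in\Theta$. Put
\[
F(\theta)=\E\,\phi(Z,\theta).
\]

\begin{assu}\label{as:reg}
There is $\ts\in\Theta$ with $F(\ts)=0$ such that, for all $\theta,\theta'\in\Theta$,
\[
\|F(\theta)\|\ge\|\theta-\ts\|\quad\text{and}\quad\|F(\theta)-F(\theta')\|\le\kappa\|\theta-\theta'\|.
\]
\end{assu}

\begin{assu}[Sign condition]\label{as:pm}
For each $j$, we have $F_j(\theta)\ge0$ when $\theta_j=a_j$, and $F_j(\theta)\le0$ when $\theta_j=b_j$.
\end{assu}

\begin{rem}
The constant $1$ in the first inequality is a normalization, so $\kappa$ is a condition number. The Poincar\'e--Miranda theorem \cite{Mi40} states that a continuous map from a box in $\R^d$ to $\R^d$ which satisfies the sign condition has a zero. Both assumptions concern only $F$; the functions $\phi(Z_i,\cdot)$ may be discontinuous and need not have an integrable envelope.
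\end{rem}

We regard the random functions $\phi(Z_i,\cdot)$ as the data. For a class $\cP$ of laws of such functions, the minimax error is
\[
\cR_n(\cP,\epsilon)=\inf\Big\{r:\ \text{some estimator }\hat\theta\text{ satisfies }\sup_{\PP\in\cP}\PP\big(\|\hat\theta-\ts\|>r\big)\le\epsilon\Big\}.
\]
Each of our lower bounds involves only finitely many functions. It therefore holds for one known estimating function $\phi$ on a finite sample space.

Given $p_j\in(1,2]$ and $\sigma_j\ge0$, let $\cP_\infty$ be the class of laws that satisfy Assumptions \ref{as:reg} and \ref{as:pm} in the maximum norm, together with
\begin{equation}\label{eq:mom}
\E|\phi_j(Z,\theta)-F_j(\theta)|^{p_j}\le\sigma_j^{p_j}\qquad(\theta\in\Theta,\ 1\le j\le d).
\end{equation}
Set
\[
t=\log(1/\epsilon),\qquad H=d\log\kappa,\qquad \Delta_j(x)=\sigma_j\Big(\frac xn\Big)^{1-1/p_j}.
\]
Let $\Delta_{(1)}(x)\ge\Delta_{(2)}(x)$ be the two largest of $\Delta_1(x),\dots,\Delta_d(x)$, counted with multiplicity, and define
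\begin{equation}\label{eq:rho}
\rho=\Delta_{(1)}(t+\log H)+\Delta_{(2)}(H).
\end{equation}
All three theorems below assume that
\begin{equation}\label{eq:range}
d\ge2,\qquad\kappa\ge\kappa_0,\qquad 0<\epsilon<1/6,\qquad n\ge C_*(H+t),
\end{equation}
where $\kappa_0$ and $C_*$ are sufficiently large absolute constants.

\begin{thm}\label{thm:max}
Assume \eqref{eq:range}. There is an estimator $\hat\theta$, which depends only on the data, $\Theta$, $\kappa$ and $\epsilon$, such that for all $(p_j,\sigma_j)_{j\le d}$ and all laws in $\cP_\infty$,
\[
\PP\big(\|\hat\theta-\ts\|_\infty\le C\rho\big)\ge1-\epsilon .
\]
Conversely, if $\Theta\supset[-1,1]^d$, then $\cR_n(\cP_\infty,\epsilon)\ge c\min\{1,\rho\}$.
\end{thm}

For fixed $d$ and $\kappa$, the theorem says that every such system can be solved at the rate \eqref{eq:oracle} of its noisiest equation. This is the rate for evaluating $F$ at one known point. When $d$ or $\kappa$ grows, one noisy equation and two noisy equations behave very differently: the first costs $\log H$, while the second costs $H$.

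\begin{rem}
A change of units gives different rates for different parameters. Consider the equations $X-\mu$ and $(X-\mu)^2-v$ for a mean $\mu^*$ and a variance $v^*$. Assume that $\E|X|^{2\beta}<\infty$ with $\beta\in(1,2]$, and that $|\mu^*|\le b$ and $v^*\le b^2$ for a known $b$. Take $\mu\in[-b,b]$ and $v\in[0,5b^2]$. Divide both $v$ and the second equation by $w=(n/t)^{1/\beta-1/2}\ge1$, and multiply both equations by $1+2b$. Assumptions \ref{as:reg} and \ref{as:pm} then hold with $\kappa$ depending only on $b$. Theorem \ref{thm:max} gives errors of order $\sqrt{t/n}$ for the mean and $(t/n)^{1-1/\beta}$ for the variance. These are the rates of \cite{LLSX25}, where the parameter range is unrestricted and the constant for the mean is sharp.
\end{rem}

Theorem \ref{thm:max} is proved in Appendices \ref{app:upper} and \ref{app:lower}.

\subsection{Equations with bounded covariance}

Let $\Sigma$ be a positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\cP_2$ be the class of laws that satisfy Assumptions \ref{as:reg} and \ref{as:pm} in the Euclidean norm, together with
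\begin{equation}\label{eq:cov}
\operatorname{Cov}\phi(Z,\theta)\preceq\Sigma\qquad(\theta\in\Theta).
\end{equation}
For this class we define $\Delta_j$ with $p_j=2$ and $\sigma_j=\sqrt{\lambda_j}$, so that \eqref{eq:rho} becomes
\[
\rho=\sqrt{\frac{\lambda_1\log(H/\epsilon)}{n}}+\sqrt{\frac{\lambda_2H}{n}} .
\]

\begin{thm}\label{thm:euc}
Assume \eqref{eq:range}. There is an estimator $\hat\theta$, which depends only on the data, $\Theta$, $\kappa$, $\epsilon$ and a leading eigenvector of $\Sigma$, such that for all laws in $\cP_2$,
\[
\PP\big(\|\hat\theta-\ts\|_2\le C\rho\big)\ge1-\epsilon .
\]
Conversely, if $\Theta\supset[-1,1]^d$, then $\cR_n(\cP_2,\epsilon)\ge c\min\{1,\rho\}$.
\end{thm}

The trace does not appear because $\tr\Sigma\le\lambda_1+\lambda_2H$. For $\Sigma=I_d$ the rate is $\sqrt{(d\log\kappa+t)/n}$, which is the sub-Gaussian rate for a mean apart from the factor $\log\kappa$. When the effective rank of $\Sigma$ is small, the rate can be much larger than the rate for a mean. The proof is given together with that of Theorem \ref{thm:max}.

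\subsection{The roles of the sign condition and of gradient structure}

Let $\cP_\infty^{\rm all}$ and $\cP_2^{\rm all}$ be the classes obtained from $\cP_\infty$ and $\cP_2$ by dropping Assumption \ref{as:pm}. Let $\cP_2^{\rm grad}$ consist of the laws in $\cP_2$ for which $F$ is the gradient of a function on $\Theta$.

\begin{thm}\label{thm:roles}
Assume \eqref{eq:range} and $\Theta\supset[-1,1]^d$.
\begin{itemize}
\item[(i)] For $\cP=\cP_\infty^{\rm all}$ and for $\cP=\cP_2^{\rm all}$,
\[
c\min\{1,\Delta_{(1)}(t+H)\}\le\cR_n(\cP,\epsilon)\le C\Delta_{(1)}(t+H).
\]
\item[(ii)] For gradient systems,
\[
\limsup_{n\to\infty}\sqrt n\,\cR_n(\cP_2^{\rm grad},\epsilon)\le C\kappa^2\sqrt{\tr\Sigma+\lambda_1\log(\kappa/\epsilon)} .
\]
\end{itemize}
\end{thm}

Part (ii) follows from the robust gradient method of \cite{PSBR20} and the estimator of \cite{LM19a}; we include it for comparison. The table shows the order of $n\cR_n^2$ in the Euclidean norm, for fixed $\kappa$ and $\epsilon$ and large $n$.
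\begin{center}
\begin{tabular}{lccc}
\hline
 & gradient, with & sign condition & no sign\\
 & sign condition & only & condition\\
\hline
$\Sigma=\operatorname{diag}(1,0,0,\dots,0)$ & $O(1)$ & $\log d$ & $d$\\
$\Sigma=\operatorname{diag}(1,1,0,\dots,0)$ & $O(1)$ & $d$ & $d$\\
\hline
\end{tabular}
\end{center}
Theorem \ref{thm:roles} is proved in Appendix \ref{app:roles}.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

Since $0<1-1/p_j\le1/2$, each $\Delta_j$ is nondecreasing and subadditive, and $\Delta_j(ux)\le\sqrt u\,\Delta_j(x)$ for $u\ge1$. By \eqref{eq:range}, $H\ge d$ and $H$ exceeds any prescribed absolute constant. We use these facts without comment. The first lemma is the usual bound for the median of means, stated for all thresholds.

\begin{lem}\label{lem:mom}
Let $Y_1,\dots,Y_m$ be i.i.d.\ with mean $\mu$ and $\E|Y_1-\mu|^p\le\sigma^p$, where $p\in(1,2]$. For an integer $1\le k\le m/2$, let $\hat\mu$ be the median of the averages over $2k$ disjoint blocks of size $\lfloor m/(2k)\rfloor$. Then
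\[
\PP\big(|\hat\mu-\mu|>16e^2u\,\sigma(k/m)^{1-1/p}\big)\le(e^2u)^{-k}\qquad(u\ge1).
\]
\end{lem}

\begin{proof}
The von Bahr--Esseen inequality \cite{BE65} states that $\E|\sum_{i\le b}(Y_i-\mu)|^p\le2b\sigma^p$. The block size is at least $m/(4k)$, so a block average has mean absolute error at most $4\sigma(k/m)^{1-1/p}$. Its error exceeds the stated threshold with probability at most $(4e^2u)^{-1}$. The median fails only if at least $k$ blocks fail, which has probability at most $4^k(4e^2u)^{-k}$.
\end{proof}

The second lemma turns pointwise estimates into a continuous map. The error of this map is small near $\ts$, although the construction uses neither $\ts$ nor the noise level.

\begin{lem}\label{lem:reg}
Let $S\subset\R^d$ be closed and let $G:S\to\R^m$ be $L$-Lipschitz, with $L\ge1$. Let $G^0$ be continuous with $\|G-G^0\|\le B$, and put $R_\ell=2^{-\ell}B$. From random vectors $\hat G(\theta)$, $\theta\in S$, and from $S,L,B,G^0$, one can construct a continuous map $\tilde G:S\to\R^m$ with $\|\tilde G-G^0\|\le9B$ and the following property. Suppose that $\ts\in\R^d$, $r>0$, $k\ge1$ and $\Lambda$ satisfy:
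\begin{itemize}
\item[(a)] $\PP(\|\hat G(\theta)-G(\theta)\|>ur)\le(eu)^{-k}$ for all $\theta\in S$ and $u\ge1$;
\item[(b)] if $R_\ell\ge r$, every $(R_\ell/L)$-separated subset of $S\cap\cB(\ts,202R_\ell)$ has at most $\Lambda$ points.
\end{itemize}
Then, with probability at least $1-2\Lambda e^{-k}$,
\begin{equation}\label{eq:reg}
\|\tilde G(\theta)-G(\theta)\|\le24r+\tfrac18\|\theta-\ts\|\qquad\text{for all }\theta\in S.
\end{equation}
Condition \textup{(b)} always holds with $\Lambda=(1+404L)^d$.
\end{lem}

\begin{proof}
For $\ell\ge1$ fix a maximal $(R_\ell/L)$-separated set $N_\ell\subset S$. Let $I_\ell(\theta)$ be the weighted average of $\hat G(x)$, $x\in N_\ell$, with weights proportional to $(2R_\ell/L-\|\theta-x\|)_+$. This is a continuous function on $S$. With $\operatorname{clip}_a(y)=y\min\{1,a/\|y\|\}$, define
\[
G^\ell=G^{\ell-1}+\operatorname{clip}_{9R_\ell}(I_\ell-G^{\ell-1}),\qquad\tilde G=\lim_{\ell\to\infty}G^\ell .
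\]
The convergence is uniform, and $\|\tilde G-G^\ell\|\le9R_\ell$ for every $\ell\ge0$.

Consider the event that $\|\hat G(x)-G(x)\|\le R_\ell$ for every $\ell\ge1$ with $R_\ell\ge r$ and every $x\in N_\ell\cap\cB(\ts,202R_\ell)$. Its complement has probability at most
\[
\Lambda\sum_{\ell:\,R_\ell\ge r}(eR_\ell/r)^{-k}\le2\Lambda e^{-k}.
\]
On this event fix $\theta\in S$, and put $a=\max\{r,\|\theta-\ts\|/200\}$. Let $\ell\ge0$ be the smallest integer with $R_{\ell+1}<a$. For $1\le i\le\ell$ we have $R_i\ge a$, so the net points that enter $I_i(\theta)$ lie in $\cB(\ts,202R_i)$. Hence $\|I_i(\theta)-G(\theta)\|\le3R_i$. Since $\|G^0-G\|\le R_0$ and $3R_i+3R_{i-1}=9R_i$, induction shows that no clipping occurs at $\theta$ up to level $\ell$. Thus $\|G^\ell(\theta)-G(\theta)\|\le3R_\ell$, and $\|\tilde G(\theta)-G(\theta)\|\le12R_\ell\le24a$. This gives \eqref{eq:reg}.
\end{proof}

The third lemma is a discrete form of Browder's theorem \cite{Br60}; for the method of proof compare \cite{SS23}.

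\begin{lem}\label{lem:chain}
Let $\mathcal K\subset\R^d$ be a box and fix $j$. Let $G_i$, $i\ne j$, be continuous functions on $\mathcal K$ that satisfy the sign condition in their respective coordinates, and let $\cZ$ be their common zero set. For every $h>0$ there is a chain $x_0,\dots,x_N$ in $\cZ$ from the lower to the upper $j$th face of $\mathcal K$, with $\|x_{i+1}-x_i\|\le h$, such that every ball of radius $R$ contains at most $2(1+2R/h)^d$ of its points.
\end{lem}

\begin{proof}
Let $A$ be the set of points reached by chains in $\cZ$ that start on the lower face and have steps of length at most $h$. Both $A$ and $\cZ\setminus A$ are relatively open in the compact set $\cZ$, so both are closed. Suppose that $A$ misses the upper face. Then there is a continuous function $G_j$ on $\mathcal K$ that equals $1$ on $A$ and on the lower face, and equals $-1$ on $\cZ\setminus A$ and on the upper face. The map $(G_1,\dots,G_d)$ satisfies the sign condition and has no zero, which contradicts the Poincar\'e--Miranda theorem.

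So a chain between the two faces exists. Take one with the fewest points. Its non-consecutive points are more than $h$ apart, and the volume bound applies separately to its even and odd terms.
\end{proof}

\section{The upper bounds}\label{app:upper}

\subsection{The strategy for the proof of the upper bounds}

We treat both norms together. We may assume $\rho>0$, since the other case follows by letting the scales decrease to zero.

\emph{Extension to $\R^d$.} Let $\Pi$ be the coordinatewise projection onto $\Theta$. Replace $\phi(Z,\theta)$ by
\[
2\big[\phi(Z,\Pi\theta)-(\theta-\Pi\theta)\big],\qquad\theta\in\R^d .
\]
By Assumption \ref{as:pm}, the vectors $F(\Pi\theta)$ and $-(\theta-\Pi\theta)$ never have opposite signs in any coordinate. The norm of their sum is therefore at least the larger of their norms, which is at least $\|\theta-\ts\|/2$. We keep the letter $F$ for the mean of the new function. It is $L$-Lipschitz with $L=2\kappa+2$, and on all of $\R^d$
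\begin{equation}\label{eq:ext}
\|F(\theta)\|\ge\|\theta-\ts\|,\qquad\|F(\theta)+2\theta\|\le B:=2\kappa\diam\Theta+2\max_{x\in\Theta}\|x\| .
\end{equation}
The noise has only been doubled.

In the Euclidean case we now rotate both the parameter and the equations, so that the first axis is a leading eigenvector of $\Sigma$. This preserves \eqref{eq:ext}. We then put $\mathcal J=\{1\}$ and $j_*=1$. In the case of the maximum norm we put $\mathcal J=\{1,\dots,d\}$ and let $j_*$ maximize $\Delta_j(H)$; this index is used only in the analysis. In both cases
\begin{equation}\label{eq:others}
\Delta_j(t+H)\le\Delta_j(t)+\Delta_j(H)\le\rho\qquad(j\ne j_*).
\end{equation}

\emph{Pointwise estimates.} Form three disjoint subsamples of size $\lfloor n/3\rfloor$. For a large absolute constant $C_1$, let
\[
k_1=\lceil C_1(t+\log H)\rceil,\qquad k_2=\lceil C_1(t+H)\rceil .
\]
For a set $J$ of coordinates, let $V_J$ be the coordinate vectors of $\R^J$ in the case of the maximum norm, and a $1/2$-net of the unit sphere of $\R^J$ with at most $5^d$ points in the Euclidean case. Then $\|x\|\le2\max_{v\in V_J}|\langle v,x\rangle|$ on $\R^J$. For $v\in V_J$, let $\hat\mu_v(\theta)$ be the estimate of $\langle v,F(\theta)\rangle$ from Lemma \ref{lem:mom} with $k=k_2$. Let $\hat F_J(\theta)$ minimize $\max_{v\in V_J}|\langle v,x\rangle-\hat\mu_v(\theta)|$ over $x\in\R^J$. Its error is at most $4\max_{v\in V_J}|\hat\mu_v(\theta)-\langle v,F(\theta)\rangle|$. We write $\hat F$ when $J$ contains all coordinates, and $\hat F_{-j}$ when it omits only $j$.

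We need one more estimate, $\check F$. For the maximum norm, estimate each coordinate by Lemma \ref{lem:mom} with $k=k_1$. In the Euclidean case, estimate the first coordinate in this way and the others by $\hat F_{-1}$.

Put $r=C_2\rho$ and $r'=C_2\Delta_{(1)}(t+H)$, where $C_2$ is large in terms of $C_1$. Since $t+H\le H(t+\log H)$, we have $r'\le\sqrt H\,r$. Also $2\cdot5^d\le e^{k_2}$ and $2d\le e^{k_1}$. Lemma \ref{lem:mom}, \eqref{eq:others} and a union bound give, on each subsample and for all $\theta$ and $u\ge1$,
\begin{align}
\PP\big(\|\hat F(\theta)-F(\theta)\|>ur'\big)&\le(eu)^{-k_2},\label{eq:t1}\\
\PP\big(\|\hat F_{-j_*}(\theta)-F_{-j_*}(\theta)\|>ur\big)&\le(eu)^{-k_2},\label{eq:t2}\\
\PP\big(\|\check F(\theta)-F(\theta)\|>ur\big)&\le(eu)^{-k_1}.\label{eq:t3}
\end{align}

\emph{The estimator.} Let $R_\ell=2^{-\ell}B$, $\mathcal K=[-5B,5B]^d$ and $M=230\sqrt H$.

\textbf{Step 1 (first subsample).} Apply Lemma \ref{lem:reg} with $S=\R^d$ to $\hat F$, starting from $-2\theta$, and to each $\hat F_{-j}$, $j\in\mathcal J$, starting from $-2\theta_{-j}$. The resulting continuous maps $\tilde F$ and $\tilde G^{(j)}$ lie within $9B$ of their starting maps, so they satisfy the sign condition on $\mathcal K$. By the Poincar\'e--Miranda theorem, $\tilde F$ has a zero $\tilde\theta$. Let $\cZ_j$ be the zero set of $\tilde G^{(j)}$ in $\mathcal K$.

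\textbf{Step 2 (second subsample).} For each $j\in\mathcal J$ and $\ell\ge1$, take a chain in $\cZ_j$ from Lemma \ref{lem:chain} with $h=R_\ell/L$. Let $y_0,\dots,y_{N'}$ be the subsequence formed by its two endpoints and its points in $\cB(\tilde\theta,MR_\ell)$. Bisect this subsequence as follows. Start with $(a,b)=(0,N')$. While $b>a+1$, \emph{query} the point $y_i$ with $i=\lfloor(a+b)/2\rfloor$; replace $a$ by $i$ if $\check F_j(y_i)>0$, and replace $b$ by $i$ otherwise. The number of queries is at most
\[
Q=\big\lceil\log_2\big(1+2(1+2ML)^d\big)\big\rceil\le CH^2 .
\]
Let $\cC_\ell$ consist of the points queried at level $\ell$, for any $j$, whose distance from $\tilde\theta$ is at least $R_\ell/L$. Then
\begin{equation}\label{eq:cand}
|\cC_\ell|\le dQ,\qquad R_\ell/L\le\|x-\tilde\theta\|\le MR_\ell\quad(x\in\cC_\ell).
\end{equation}
In particular $\cC=\{\tilde\theta\}\cup\bigcup_{\ell\ge1}\cC_\ell$ is compact.

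\textbf{Step 3 (third subsample).} Apply Lemma \ref{lem:reg} with $S=\cC$ to $\check F$, starting from $-2\theta$, and call the result $\bar F$. Let $\bar\theta$ minimize $\|\bar F\|$ on $\cC$, and let $\hat\theta$ be the projection of $\bar\theta$ onto $\Theta$.

The data-dependent choices above are selections from compact sets that depend measurably on the data, or greedy choices in a countable set, so they can be made measurably. No step uses $r$. If $r>R_1$, then $\|\hat\theta-\ts\|\le\diam\Theta\le r$ and there is nothing to prove. We assume $r\le R_1$ from now on.

\begin{lem}\label{lem:cand}
With probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:good}
\|\tilde\theta-\ts\|\le28\sqrt H\,r\qquad\text{and}\qquad\min_{x\in\cC}\|F(x)\|\le32r .
\end{equation}
\end{lem}

\begin{lem}\label{lem:select}
Condition on the first two subsamples and suppose that \eqref{eq:good} holds. Then, with probability at least $1-\epsilon/2$, we have $\|\bar F-F\|\le24r+\frac18\|F\|$ on $\cC$.
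\end{lem}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:max} and \ref{thm:euc}]
On the events of the two lemmas,
\[
\tfrac78\|F(\bar\theta)\|-24r\le\|\bar F(\bar\theta)\|\le\tfrac98\cdot32r+24r .
\]
Hence $\|\hat\theta-\ts\|\le\|\bar\theta-\ts\|\le\|F(\bar\theta)\|\le96r$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cand}}

\begin{proof}
Write $j=j_*$. Note that $(1+404L)^d\le e^{CH}$. By Lemma \ref{lem:reg}, \eqref{eq:ext}, \eqref{eq:t1} and \eqref{eq:t2}, with probability at least $1-4e^{CH-k_2}$ we have, on all of $\R^d$,
\[
\|\tilde F-F\|\le24r'+\tfrac18\|F\|,\qquad\|\tilde G^{(j)}-F_{-j}\|\le24r+\tfrac18\|F\| .
\]
Fix a first subsample for which this holds. At $\tilde\theta$ the first inequality gives $\|F(\tilde\theta)\|\le28r'$, which proves the first part of \eqref{eq:good}. The second inequality and $\|F\|\le|F_j|+\|F_{-j}\|$ give
\begin{equation}\label{eq:oneeq}
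x\in\cZ_j,\quad|F_j(x)|\le2r\quad\Longrightarrow\quad\|F(x)\|\le30r .
\end{equation}

Choose $\ell\ge1$ with $r\le R_\ell<2r$. Consider the \emph{ideal} bisection for $(j,\ell)$, which uses $F_j$ in place of $\check F_j$. Its queries do not depend on the second subsample. We claim that one of them satisfies $|F_j|\le2r$.

By \eqref{eq:ext}, $F_j(y_0)>0>F_j(y_{N'})$. So the ideal bisection ends with $F_j(y_a)>0\ge F_j(y_{a+1})$. In the part of the full chain from $y_a$ to $y_{a+1}$ there are consecutive points $x,x'$ with $F_j(x)>0\ge F_j(x')$. Since $\|x-x'\|\le R_\ell/L$, both satisfy $|F_j|\le2r$. By \eqref{eq:oneeq}, both lie within $30r+28\sqrt H\,r\le MR_\ell$ of $\tilde\theta$. They therefore belong to the subsequence, and so $x=y_a$ and $x'=y_{a+1}$. They are too close to be the two endpoints of the chain, so at least one of them was queried. This proves the claim.

By \eqref{eq:t3}, with probability at least $1-Qe^{-k_1}$ we have $|\check F_j-F_j|\le r$ at all ideal queries. On this event $\check F_j$ has the correct sign at each ideal query with $|F_j|>2r$. The actual bisection thus follows the ideal one until it queries a point $x$ with $|F_j(x)|\le2r$. By \eqref{eq:oneeq}, $\|F(x)\|\le30r$. Either $x\in\cC_\ell$, or $\|x-\tilde\theta\|<R_\ell/L$ and then $\|F(\tilde\theta)\|\le32r$. Finally, $4e^{CH-k_2}+Qe^{-k_1}\le\epsilon/2$ when $C_1$ is large.
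\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}

\begin{proof}
We check condition (b) of Lemma \ref{lem:reg} for $S=\cC$. Let $R_i\ge r$, and let $N$ be an $(R_i/L)$-separated subset of $\cC\cap\cB(\ts,202R_i)$. By \eqref{eq:good}, $N\subset\cB(\tilde\theta,MR_i)$. By \eqref{eq:cand}, the sets $\cC_\ell$ with $R_\ell>MLR_i$ contribute no point to $N$. The point $\tilde\theta$ and the sets $\cC_\ell$ with $R_\ell<R_i/(2ML)$ contribute at most one point in total. At most $2+2\log_2(ML)\le CH$ levels remain. Hence
\[
|N|\le1+CH\cdot dQ\le CH^4 .
\]
Lemma \ref{lem:reg}, \eqref{eq:ext} and \eqref{eq:t3} give the result, because $2CH^4e^{-k_1}\le\epsilon/2$ when $C_1$ is large.
\end{proof}

\section{The lower bounds}\label{app:lower}

\subsection{The strategy for the proof of the lower bounds}\label{ss:lowstrat}

We first construct hard problems with $k\in\{1,2\}$ equations on a large cube $[0,T]^k$, where $T\ge4$ is an integer. We then fold this cube into a bounded part of $\R^d$ by means of $d-k$ equations without noise. The auxiliary symbols of Appendix \ref{app:upper} are not used here.

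Call $g:[0,T]^k\to\R^k$ a \emph{pattern} if it is $C_0$-Lipschitz, satisfies the sign condition on $[0,T]^k$, and
\begin{equation}\label{eq:pattern}
\|g(s)\|_2=\min\{1,2\|s-s^*\|_\infty\}
\end{equation}
for the centre $s^*$ of some unit lattice cell of $[0,T]^k$. Here $C_0$ is an absolute constant, large enough for Lemmas \ref{lem:one} and \ref{lem:two}. The \emph{index} of $g$ is the integer $s_1^*-1/2$.

\begin{lem}\label{lem:embed}
Let $4\le T\le e^{H/45}$. Let $v_1,\dots,v_k$ be orthonormal vectors in $\R^d$, and coordinate vectors in the case of the maximum norm. There are maps $s:\R^d\to[0,T]^k$, $\omega:\R^d\to[0,C]$ and $\Phi_0:\R^d\to\R^d$ such that, for every pattern $g$, the map
\begin{equation}\label{eq:Phi}
\Phi_g(\theta)=\Phi_0(\theta)+\omega(\theta)\sum_{b=1}^kg_b(s(\theta))\,v_b
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] It is $\kappa$-Lipschitz, and it is a negative multiple of $\theta$ when $\|\theta\|\ge C$.
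\item[(ii)] It has a zero $\theta_g$ with $\|\theta_g\|\le8$, and $\|\Phi_g(\theta)\|\ge\|\theta-\theta_g\|$ for all $\theta$.
\item[(iii)] We have $\|\theta_g-\theta_{g'}\|\ge1/2$ whenever the indices of $g$ and $g'$ have opposite parity and, if $k=2$, differ by at least $T/4$.
\end{itemize}
\end{lem}

A \emph{hard family of order $N_0$} consists of a random label $\alpha$ with finitely many values, patterns $g_\alpha$, and finitely supported laws $Q_\alpha$ of random functions $\xi:[0,T]^k\to\R^k$, subject to two requirements. First, under $Q_\alpha$ we have $\|\xi(s)\|_2\le C$ and $\E\xi(s)=g_\alpha(s)$ for all $s$. Second, for every integer $0\le N\le N_0$, any rule that guesses the parity of the index of $g_\alpha$ from $N$ independent draws from $Q_\alpha$ is wrong with probability at least $1/5$, on average over $\alpha$.

\begin{lem}\label{lem:one}
For $k=1$ and $T=2^D$ with $D\ge9$, there is a hard family of order $\frac12\log_2D$.
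\end{lem}

\begin{lem}\label{lem:two}
For $k=2$ and $T=6K$ with $K\ge C$, there is a hard family of order $\frac12\log_2K$ in which indices of opposite parity differ by at least $T/4$.
\end{lem}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:max} and \ref{thm:euc}]
Since $\rho\le\Delta_{(1)}(t)+\Delta_{(1)}(\log H)+\Delta_{(2)}(H)$, we may treat the three terms separately and ignore any that vanish. The \emph{direction} of equation $j$ is the $j$th coordinate vector in the case of the maximum norm, and the $j$th vector of an orthonormal eigenbasis of $\Sigma$ in the Euclidean case. Let $\zeta$ be an independent Bernoulli variable with mean $q$. For any random variable $Y$ with $|Y|\le C$ and any $a>0$,
\begin{equation}\label{eq:bern}
\big(\E|a\zeta Y/q-\E(a\zeta Y/q)|^{p_j}\big)^{1/p_j}\le Caq^{1/p_j-1}\le\sigma_j\qquad\text{if }a\le c\Delta_j(nq).
\end{equation}

\emph{The term $\Delta_{(1)}(t)$.} Let $v$ be the direction of an equation that maximizes $\Delta_j(t)$. Put $q=t/(4n)$ and $a=c\min\{1,\Delta_{(1)}(t)\}$. The two estimating functions $\pm(a\zeta/q)v-\theta$ belong to the class and have roots $\pm av$. With probability $(1-q)^n\ge e^{-t/2}>2\epsilon$, every observation is the function $-\theta$. So under one of the two laws the error is at least $a$ with probability greater than $\epsilon$.

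\emph{The other two terms.} For $\Delta_{(1)}(\log H)$, take $k=1$, an equation that maximizes $\Delta_j(\log H)$, and the family of Lemma \ref{lem:one} with $D=\lfloor H/45\rfloor$. Its order satisfies $N_0\ge c\log H$. For $\Delta_{(2)}(H)$, take $k=2$, two equations with the largest values of $\Delta_j(H)$, and the family of Lemma \ref{lem:two} with $K=\lfloor e^{H/45}/6\rfloor$. Its order satisfies $N_0\ge cH$. In both cases $N_0\le H$. Apply Lemma \ref{lem:embed} with the directions of the chosen equations. Put $q=N_0/(10n)\le1$, and let $a$ be a small absolute constant times the minimum of $1$ and the term in question.

For $\xi\sim Q_\alpha$, consider the estimating function
\[
\theta\longmapsto a\,\Phi_{\zeta\xi/q}(\theta/a),
\]
defined by formula \eqref{eq:Phi}. That formula is affine in $g$, so the mean is $F(\theta)=a\Phi_{g_\alpha}(\theta/a)$. By (i) and (ii), Assumption \ref{as:reg} holds with $\ts=a\theta_{g_\alpha}$. Assumption \ref{as:pm} holds because $F(\theta)$ is a negative multiple of $\theta$ when $\|\theta\|\ge1$. The noise lies in the span of $v_1,\dots,v_k$, so \eqref{eq:bern} gives \eqref{eq:mom}. In the Euclidean case the noise has mean squared norm at most $Ca^2/q\le\lambda_k$, which gives \eqref{eq:cov}.

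The sample is a function of $\zeta_1,\dots,\zeta_n$ and of $N=\sum_i\zeta_i$ independent draws from $Q_\alpha$. By Markov's inequality, $N\le N_0$ with probability at least $9/10$. Every guess of the parity is therefore wrong with probability at least $9/50>\epsilon$. By (iii), an estimate within $a/5$ of $\ts$ determines the parity. Hence the minimax error is at least $a/5$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}

\begin{proof}
Put $M=\kappa^{1/3}$, and write points of $\R^m$ as $\theta=(\theta_1,\theta_\perp)$. The main step is the following claim.

\smallskip
\textbf{Claim.} Let $m\ge1$ and $4\le T\le M^{m/5}$. There are a closed set $S\subset\{\theta\in\R^m:\|\theta_\perp\|\le9\}$ and maps $G:\R^m\to\R^{m-1}$, $\chi:\R^m\to[0,1]$, $s:\R^m\to[0,T]$ and $\gamma:[0,T]\to S$ with these properties.
\begin{itemize}
\item[(a)] $G$ is $CM$-Lipschitz and vanishes on $S$. Also $\|G(\theta)\|\ge\dist(\theta,S)$ and $\|G(\theta)+\theta_\perp\|\le C$.
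\item[(b)] $\chi$ is $CM$-Lipschitz and equals $1$ on $S$. The map $s$ is locally $CM$-Lipschitz on $\{\chi>0\}$.
\item[(c)] $\gamma$ is $C$-Lipschitz, $\|\gamma\|\le4$ and $s(\gamma(\tau))=\tau$. For $\theta\in S$, we have $s(\theta)=0$ if $\theta_1\le-10$, $s(\theta)=T$ if $\theta_1\ge10$, and $\theta=\gamma(s(\theta))$ if $0<s(\theta)<T$.
\item[(d)] $\|\gamma(i+\frac12)-\gamma(i'+\frac12)\|\ge\frac12$ for integers $0\le i,i'<T$ of opposite parity, provided that $m\ge2$ or $|i-i'|\ge T/4$.
\end{itemize}

\smallskip
We first deduce the lemma. After permuting or rotating coordinates, split $\R^d$ into $k$ blocks of nearly equal dimensions, with $v_b$ the first coordinate vector of block $b$. Each block has dimension at least $d/3$, and $M^{d/15}=e^{H/45}$. So the Claim applies to every block. Now let $S$ be the product of the resulting sets and $\chi$ the product of the cutoffs, and let $G,s,\gamma$ act blockwise. Let $u_b=z_b-[z_b]_{-10}^{10}$, where $z_b$ is the first coordinate of block $b$. Define
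\[
f=\chi\cdot(g\circ s)-Mu:\R^d\to\R^k,\qquad\Psi_g=(f,MG),\qquad\theta_g=\gamma(s^*),
\]
where $f_b$ is placed in the coordinate $v_b$. By (b), $f$ is $CM$-Lipschitz. Hence $\Psi_g$ is $CM^2$-Lipschitz, and it vanishes at $\theta_g$.

Let $\theta'\in S$. By (c) and the sign condition for $g$, there is no cancellation in $f(\theta')$, that is, $|f_b(\theta')|=|g_b(s(\theta'))|+M|u_b(\theta')|$. If $\|s(\theta')-s^*\|_\infty<1/2$, then $\theta'=\gamma(s(\theta'))$, and \eqref{eq:pattern} gives $\|\theta'-\theta_g\|\le C\|g(s(\theta'))\|$. Otherwise $\|g(s(\theta'))\|_2=1$, while $\|\theta'-\theta_g\|\le C+\|u(\theta')\|$. In both cases $\|\theta'-\theta_g\|\le C\|f(\theta')\|$.

For arbitrary $\theta$, property (a) provides $\theta'\in S$ with $\|\theta-\theta'\|\le2\|G(\theta)\|$. Therefore
\[
\|\theta-\theta_g\|\le2\|G(\theta)\|+C\|f(\theta')\|\le C\|f(\theta)\|+CM\|G(\theta)\|\le C_3\|\Psi_g(\theta)\|
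\]
for an absolute constant $C_3\ge4$. By (a), $\Psi_g=-M\theta+E_g$ with $\|E_g\|\le C_4M$, for an absolute constant $C_4\ge4$. Set
\[
w(\theta)=\big[2C_4+1-\|\theta\|\big]_0^1,\qquad\Phi_g=C_3(-M\theta+wE_g).
\]
This has the form \eqref{eq:Phi} with $\omega=C_3w\chi$. For $\|\theta\|\le2C_4$ it equals $C_3\Psi_g$. For $\|\theta\|\ge2C_4$ its norm is at least $C_3M\|\theta\|/2\ge\|\theta-\theta_g\|$. This proves (ii). Its Lipschitz constant is at most $CM^2\le\kappa$, which proves (i). Finally, (iii) follows from (d) for the first block; recall that $m=d\ge2$ when $k=1$.

\smallskip
\underline{\textbf{Proof of the Claim for $m\le3$.}} Here $T\le M$. Take
\[
s(\theta)=\big[T(\theta_1+1)/2\big]_0^T,\qquad G_i(\theta)=\sin(\pi s(\theta))-\theta_i\quad(2\le i\le m).
\]
Let $S$ be the zero set of $G$ (all of $\R$ if $m=1$), let $\chi=1$, and let $\gamma(\tau)=(2\tau/T-1,\sin\pi\tau,\dots,\sin\pi\tau)$. Properties (a)--(d) are immediate.

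\smallskip
\underline{\textbf{Proof of the Claim for $m\ge4$.}} We construct a tube that arrives along the negative first axis and then winds many times around a circle. The remaining coordinates keep its turns apart.

Let $m'=\lfloor(m-2)/2\rfloor\ge m/5$. The unit ball of $\R^{m'}$ contains a $(1/M)$-separated set $z_0=0,z_1,\dots,z_{T-1}$. Define a path $x$ in $\R^{m'}\times\R^{m'}\subset\R^{m-2}$ by $x(\tau)=0$ for $\tau\le0$,
\[
x(2i)=(z_i,z_i),\qquad x(2i+1)=(z_{i+1},z_i),
\]
and linear interpolation. It is defined at least up to $\tau=T+2$, and it is $2$-Lipschitz. On each unit interval one half of $x$ is constant. Consequently
\begin{equation}\label{eq:strands}
\|x(\tau+2i)-x(\tau)\|\ge1/M\quad(\tau\ge0,\ i\ge1),\qquad\|x(\tau)\|\ge1/M\quad(\tau\ge1).
\end{equation}
For $y=(y_1,y')\in\R\times\R^{m-2}$ put $\Gamma(\tau,y)=(P(\tau,y_1),\,x(\tau)+y')\in\R^2\times\R^{m-2}$, where
\[
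P(\tau,y_1)=\begin{cases}(\pi\tau,\ y_1),&\tau\le0,\\ \big((1+y_1)\sin\pi\tau,\ (1+y_1)\cos\pi\tau-1\big),&\tau\ge0.\end{cases}
\]
Let $\gamma(\tau)=\Gamma(\tau,0)$. The map $P$ consists of Cartesian coordinates glued to polar coordinates, and the rest of $\Gamma$ is a Lipschitz shear. So on each set $\{|\tau-\tau_0|<1/4,\ \|y\|<1/2\}$, the map $\Gamma$ is a bi-Lipschitz homeomorphism onto an open set, with absolute constants.

Next, for $\tau<\tau'\le T+1$,
\begin{equation}\label{eq:core}
\|\gamma(\tau)-\gamma(\tau')\|\ge c\min\{\tau'-\tau,\ 1/M\}.
\end{equation}
If $\tau'\le1$, this follows from the first two coordinates, which trace a half-line followed by a half-circle. If $\tau\le0$ and $\tau'\ge1$, it follows from \eqref{eq:strands}. If $\tau\ge0$, write $\tau'-\tau=2i+\delta$ with $|\delta|\le1$. The first two coordinates differ by at least $c|\delta|$. When $i\ge1$, the others differ by at least $1/M-2|\delta|$. This proves \eqref{eq:core}.

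Let $h=c/M$ with $c$ small. By \eqref{eq:core}, two points of $\{\tau\le T+1,\ \|y\|<2h\}$ with the same image under $\Gamma$ satisfy $|\tau-\tau'|<1/4$, and hence coincide. So $(\tau,y)$ are locally $C$-Lipschitz coordinates on the open tube
\[
U=\Gamma(\{\tau<T+1,\ \|y\|<2h\})\subset\{\theta_1<2\}.
\]
With $\mathcal D=\cB(0,9)$, define the closed set
\[
S=\gamma\big((-\infty,T+1]\big)\ \cup\ (\mathcal D\setminus U)\ \cup\ \{\theta:\theta_1\ge9,\ \theta_\perp=0\}.
\]

Let $Y=y$ on $U$ and $Y=\theta_\perp$ outside $\mathcal D$. The definitions agree on $U\setminus\mathcal D$, where the tube is straight. The open sets $U$ and $\R^m\setminus\mathcal D$ cover the complement of $S$, and $Y\ne0$ off $S$. Put $G=0$ on $S$ and
\[
G(\theta)=-\dist(\theta,S)\,\frac{Y(\theta)}{\|Y(\theta)\|}\qquad(\theta\notin S).
\]
We have $\dist(\theta,S)\le C\|Y(\theta)\|$. On $U$ this follows by comparing $\theta$ with $\gamma(\tau)$. Outside $\mathcal D$, either $\theta_1\notin(0,2)$ and $(\theta_1,0)\in S$, or $\|\theta_\perp\|>7$ and we compare $\theta$ with $0\in S$. It follows that $G$ is locally $C$-Lipschitz off $S$. If a segment $[\theta,\theta']$ meets $S$, then $\|G(\theta)\|+\|G(\theta')\|\le\|\theta-\theta'\|$. Hence $G$ is $C$-Lipschitz on $\R^m$. Moreover $\|G+\theta_\perp\|\le18$ on $\mathcal D$, and outside $\mathcal D$ it equals $|\dist(\theta,S)-\|\theta_\perp\||\le9$. This proves (a).

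Define $s=[\tau]_0^T$ on the part of $U$ where $\|y\|<h$, and $s=T$ elsewhere. Then $s=T$ outside the closed set $\Gamma(\{\tau\le T,\ \|y\|\le h\})$. So $s$ is locally $C$-Lipschitz away from the wall $W=\Gamma(\{\tau\le T,\ \|y\|=h\})$. By the bi-Lipschitz property, for a small absolute constant $c'$, the ball of radius $c'h$ about any point of $W$ lies in $U\cap\{y\ne0\}$ and therefore misses $S$. Thus (b) holds with $\chi=(1-\dist(\cdot,S)/(c'h))_+$.

Property (c) holds because $S\cap U$ is the central curve of the tube, and the points of $S$ with $|\theta_1|\ge10$ lie on the first axis. Property (d) holds because the first coordinate of $\gamma(i+\frac12)$ is $(-1)^i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}

\begin{proof}
Consider the dyadic subintervals of $[0,T]$ of length at least one. We take them half-open, except at $T$. Each interval $I$ of length at least two receives an independent, uniformly random \emph{pointer} to one of its halves. Call that half $I'$ and the other $I''$. The label $\alpha$ is the collection of all pointers.

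Following pointers from $I$ leads to a unit interval, whose midpoint we denote by $s_I$. Let $g_I(s)=[2(s_I-s)]_{-1}^1$ for $s\in I$. Then $g_\alpha=g_{[0,T]}$ is a pattern. On $I''$, the function $g_I$ is the constant $1$ or $-1$, determined by the pointer at $I$ alone.

To draw from $Q_\alpha$, toss an independent fair coin for each interval of length at least two. Put $\xi_I=g_I$ for unit intervals, and recursively
\[
\xi_I=\begin{cases}\xi_{I'}&\text{on }I',\\ \xi_{I''}&\text{on }I''\text{, if the coin of $I$ shows heads},\\ 2g_I-g_{I''}&\text{on }I''\text{, if it shows tails}.\end{cases}
\]
By induction, $|\xi_I|\le3$ and $\E[\xi_I\mid\alpha]=g_I$. The draw is $\xi_{[0,T]}$.

Take $N\le\frac12\log_2D$ draws, and call an interval \emph{hidden} if all its $N$ coins show heads. The pointer path from $[0,T]$ contains $D$ intervals of length at least two. One of them is hidden with probability
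\[
1-(1-2^{-N})^D\ge1-e^{-\sqrt D}\ge9/10 .
\]
On this event, let $I$ be the largest hidden interval on the path, and reverse its pointer. This operation is a measure-preserving involution on configurations of pointers and coins.

The operation leaves all $N$ draws unchanged. Indeed, on $I$ each draw is the concatenation of the functions attached to the two halves, whichever way the pointer goes. For an ancestor $J$ of $I$, the values on $J''$ do not involve the pointer at $I$.

The operation moves the zero from $s_{I'}$ to $s_{I''}$. Condition on the coins and on the path down to $I$. If $I$ has length two, the two indices have opposite parity. Otherwise their parities are independent fair bits. So, with probability at least $9/20$, the involution is defined and changes the parity. This event is invariant under the involution, and any rule is wrong on half of it. The error probability is at least $9/40>1/5$.
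\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

\begin{proof}
Let $V_0=\{2,4,\dots,2K\}$, $V_1=\{4K+1,4K+3,\dots,6K-1\}$ and $V=\{0\}\cup V_0\cup V_1$. The label is $\alpha=(i^*,\varpi)$. Here $i^*$ is uniform on $V_0\cup V_1$, and $\varpi$ is a uniform bijection from $V\setminus\{i^*\}$ onto $V\setminus\{0\}$. We regard $\varpi$ as a set of $2K$ arcs $i\to\varpi(i)$.

\emph{The pattern.} Index the unit cells of $[0,T]^2$ by their lower left corners. For each arc $i\to j$, send a unit of flow along row $i$ from the cell $(i,i)$ to $(j,i)$, and then along column $j$ to $(j,j)$. Let one more unit enter the cell $(0,0)$ through its left side. The net inflow is $1$ at the cell $(i^*,i^*)$ and $0$ at every other cell. An interior vertical side in row $i$ can be crossed only by the arc leaving $i$, and only away from the diagonal. An interior horizontal side in column $j$ can be crossed only by the arc entering $j$, and only towards the diagonal. So the flow through an interior side $e$ is described by an indicator $X_e\in\{0,1\}$.

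Identify $\R^2$ with $\mathbb C$, and define $g^0$ first on the sides of the cells. On a side without flow, put $g^0=1$. On a side with flow, let $g^0$ go once around the unit circle at constant speed, starting and ending at $1$. The direction is positive when the side is traversed counterclockwise around the cell that the flow enters. The winding number of $g^0$ around each cell then equals the net inflow.

For each of the finitely many possible boundary maps of a cell, fix a Lipschitz extension to the cell, as follows. If the winding number is zero, extend the argument and keep the modulus equal to one. Otherwise extend homogeneously of degree one about the centre. The resulting map $g^0$ is $C$-Lipschitz and satisfies \eqref{eq:pattern}, with $s^*$ the centre of the cell $(i^*,i^*)$.

On the boundary of $[0,T]^2$, the map $g^0$ does not depend on $\alpha$ and has winding number one. So does the unit vector field pointing to the centre of the square. The quotient of this field by $g^0$ is therefore $e^{\mathrm i\psi}$, for a real $C$-Lipschitz function $\psi$ on the boundary that does not depend on $\alpha$. Extend $\psi$ to the square with the same Lipschitz constant. Then $g_\alpha=e^{\mathrm i\psi}g^0$ points to the centre on the boundary, so it satisfies the sign condition. It is a pattern with index $i^*$.

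\emph{The noise.} Let $\varpi'\subset\varpi$ retain each arc independently with probability $1/2$. For each $s$ fix a cell containing it. The value $g_\alpha(s)$ is a bounded function of the indicators of the interior sides of this cell. Multilinear interpolation gives
\[
g_\alpha(s)=\sum_Jc_J(s)\prod_{e\in J}X_e ,
\]
where $J$ ranges over the sets of such sides, $|c_J(s)|\le16$, and the coefficients do not depend on $\alpha$. Define $\xi(s)$ by replacing each product as follows. If every side in $J$ is crossed by an arc of $\varpi'$, use $2^\nu$, where $\nu\le4$ is the number of distinct arcs involved. Otherwise use $0$. Then $|\xi(s)|\le C$ and $\E[\xi(s)\mid\alpha]=g_\alpha(s)$. Moreover, $\xi$ is a function of $\varpi'$ alone.

\emph{The posterior.} Let $N\le\frac12\log_2K$, and reveal the sets $\varpi'_1,\dots,\varpi'_N$ that generate the draws. Their likelihood is $2^{-2KN}$ for every $\varpi$ that contains them. Call a vertex \emph{free} if no revealed arc leaves it. Every free vertex of $V_0\cup V_1$, taken as $i^*$, admits the same number of completions of the revealed arcs to a bijection. The posterior law of $i^*$ is thus uniform on these vertices.

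Let $n_0$ and $n_1$ be the numbers of free vertices in $V_0$ and $V_1$. Given $\alpha$, the vertex $i^*$ is free, and each other vertex is free independently with probability $2^{-N}$. Put $\mu=2^{-N}K\ge\sqrt K$. By Chebyshev's inequality, for large $K$ both $n_0$ and $n_1$ lie in $[2\mu/3,4\mu/3]$ with probability at least $9/10$. On this event each parity has posterior probability at least $1/3$. Every rule is therefore wrong with probability at least $3/10$.
\end{proof}

\section{Systems without the sign condition and gradient systems}\label{app:roles}

\subsection{Proof of Theorem \ref{thm:roles}(i)}

\begin{proof}
For the upper bound we use the original equations on $\Theta$ and the estimate $\hat F$ of Appendix \ref{app:upper}, which still satisfies \eqref{eq:t1}. Apply Lemma \ref{lem:reg} with $S=\Theta$, $L=\kappa$, $G^0=0$ and $B=\kappa\diam\Theta$. Let $\hat\theta$ minimize the norm of the resulting map $\tilde F$. With probability at least $1-\epsilon$,
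\[
\tfrac78\|\hat\theta-\ts\|-24r'\le\|\tilde F(\hat\theta)\|\le\|\tilde F(\ts)\|\le24r',
\]
where $r'=C_2\Delta_{(1)}(t+H)$.

For the lower bound, the term $\Delta_{(1)}(t)$ was obtained in Section \ref{ss:lowstrat}. It remains to obtain $\Delta_{(1)}(H)$. Let $v$ be the direction of an equation that maximizes $\Delta_j(H)$, and put $M=\kappa/13$ and $K=\lceil M^d\rceil$. In each of the balls $\cB(\pm2v,1)$ choose a $(1/M)$-separated set of $K$ points, and call all these points $x_1,\dots,x_{2K}$. At any $\theta$, at most one of the functions $h_i(\theta)=(1-2M\|\theta-x_i\|)_+$ is nonzero. For $i^*$ uniform on $\{1,\dots,2K\}$, put
\[
g=1-h_{i^*},\qquad\Phi_g(\theta)=\big(6g(\theta)+(\|\theta\|-3)_+\big)v .
\]
This map is $\kappa$-Lipschitz, vanishes at $x_{i^*}$, and satisfies $\|\Phi_g(\theta)\|\ge\|\theta-x_{i^*}\|$.

With independent fair bits $\eta_i$, the function
\[
\xi=1-\sum_ih_i+2\sum_{i\ne i^*}\eta_ih_i
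\]
is bounded and has mean $g$. It reveals only the set $\{i\ne i^*:\eta_i=1\}$. After $N\le N_0=\frac12\log_2K$ draws, the posterior law of $i^*$ is uniform on the indices not yet revealed. By the last paragraph of the proof of Lemma \ref{lem:two}, any guess of the ball containing $x_{i^*}$ is wrong with probability at least $3/10$.

Now use the estimating function $a\Phi_{\zeta\xi/q}(\theta/a)$ as in Section \ref{ss:lowstrat}, with $q=N_0/(10n)$ and $a=c\min\{1,\Delta_{(1)}(H)\}$. Since $cH\le N_0\le H$, the moment conditions follow from \eqref{eq:bern}. The two balls are at distance $2$, so the minimax error is at least $a/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:roles}(ii)}

\begin{proof}
Let $F=\nabla f$. The sign condition and the Lipschitz bound give $-\kappa(\theta_j-a_j)\le F_j(\theta)\le\kappa(b_j-\theta_j)$. Hence $\theta+F(\theta)/\kappa\in\Theta$. Given an estimate $\hat F$ of $F(\theta)$, let $\theta^+$ be the projection of $\theta+\hat F/\kappa$ onto $\Theta$. Then $\theta^+=\theta+(F(\theta)+z)/\kappa$ with $\|z\|_2\le\|\hat F-F(\theta)\|_2$, and the Lipschitz bound gives
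\begin{equation}\label{eq:ascent}
f(\theta^+)\ge f(\theta)+\frac{\|F(\theta)\|_2^2-\|z\|_2^2}{2\kappa}.
\end{equation}
The case $z=0$ shows that a maximizer of $f$ is a zero of $F$, and so equals $\ts$. It also gives the first inequality below for the gap $\mathcal G(\theta)=f(\ts)-f(\theta)$:
\[
\frac{\|\theta-\ts\|_2^2}{2\kappa}\le\mathcal G(\theta)\le\frac\kappa2\|\theta-\ts\|_2^2\le\frac\kappa2\|F(\theta)\|_2^2 .
\]
With $\alpha=\kappa^{-2}$, inequality \eqref{eq:ascent} now yields $\mathcal G(\theta^+)\le(1-\alpha)\mathcal G(\theta)+\|z\|_2^2/(2\kappa)$.

Make $I=\lceil2\alpha^{-1}\log n\rceil$ such steps, numbered $i=1,\dots,I$ backwards from the last. Put $w_i=\alpha(1+\alpha i)^{-2}$, so that $\sum_iw_i\le1$. At step $i$, use $\lfloor nw_i\rfloor$ fresh observations and the estimator of \cite{LM19a} with failure probability $\epsilon w_i$. From $m\ge C\log(1/\delta)$ i.i.d.\ vectors with covariance at most $\Sigma$, where $\delta\le1/2$, that estimator has squared error at most $C(\tr\Sigma+\lambda_1\log(1/\delta))/m$ with probability at least $1-\delta$. For large $n$ every batch is large enough. So, with probability at least $1-\epsilon$, the final point satisfies
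\begin{align*}
\|\hat\theta-\ts\|_2^2&\le\frac{\kappa^2(\diam\Theta)^2}{n^2}+\frac Cn\sum_{i=1}^I\frac{(1-\alpha)^{i-1}}{w_i}\Big(\tr\Sigma+\lambda_1\log\frac1{\epsilon w_i}\Big)\\
&\le\frac{\kappa^2(\diam\Theta)^2}{n^2}+\frac{C\kappa^4}{n}\Big(\tr\Sigma+\lambda_1\log\frac\kappa\epsilon\Big).
\end{align*}
The last line uses $\sum_{i\ge1}(1-\alpha)^{i-1}(1+\alpha i)^3\le C/\alpha$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{00}

\bibitem{BE65} von Bahr, B., \& Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Annals of Mathematical Statistics, 36}, 299--303.

\bibitem{BM25} Bartl, D., \& Mendelson, S. (2025). Uniform mean estimation via generic chaining. {\it arXiv preprint}.

\bibitem{Bi83} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 65}, 181--237.

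\bibitem{Br60} Browder, F. E. (1960). On continuity of fixed points under deformations of continuous mappings. {\it Summa Brasiliensis Mathematicae, 4}, 183--191.

\bibitem{BJL15} Brownlees, C., Joly, E., \& Lugosi, G. (2015). Empirical risk minimization for heavy-tailed losses. {\it Annals of Statistics, 43}, 2507--2536.

\bibitem{BCL13} Bubeck, S., Cesa-Bianchi, N., \& Lugosi, G. (2013). Bandits with heavy tail. {\it IEEE Transactions on Information Theory, 59}, 7711--7717.

\bibitem{Ca12} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 48}, 1148--1185.

\bibitem{CD09} Chen, X., \& Deng, X. (2009). On the complexity of 2D discrete fixed point problem. {\it Theoretical Computer Science, 410}, 4448--4456.

\bibitem{DLLO16} Devroye, L., Lerasle, M., Lugosi, G., \& Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Annals of Statistics, 44}, 2695--2725.

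\bibitem{FSS19} Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., \& Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. In {\it Conference on Learning Theory}.

\bibitem{HPV89} Hirsch, M. D., Papadimitriou, C. H., \& Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. {\it Journal of Complexity, 5}, 379--416.

\bibitem{Hu67} Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In {\it Proceedings of the Fifth Berkeley Symposium}, Vol.~1, 221--233.

\bibitem{LV22} Lee, J. C. H., \& Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\R$. In {\it 62nd IEEE Symposium on Foundations of Computer Science}, 672--683.

\bibitem{LLSX25} Li, X., Liu, J. S., Sun, Q., \& Xu, L. (2025). Tuning free Catoni type joint robust estimation. {\it arXiv:2511.11054}.

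\bibitem{LM19a} Lugosi, G., \& Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. {\it Annals of Statistics, 47}, 783--794.

\bibitem{LM19b} Lugosi, G., \& Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. {\it Foundations of Computational Mathematics, 19}, 1145--1190.

\bibitem{Mi40} Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. {\it Bollettino dell'Unione Matematica Italiana (2), 3}, 5--7.

\bibitem{PP89} Pakes, A., \& Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. {\it Econometrica, 57}, 1027--1057.

\bibitem{Pa94} Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. {\it Journal of Computer and System Sciences, 48}, 498--532.

\bibitem{PZ26} van Parys, B. P. G., \& Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. {\it arXiv:2606.27899}.

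\bibitem{PSBR20} Prasad, A., Suggala, A. S., Balakrishnan, S., \& Ravikumar, P. (2020). Robust estimation via robust gradient estimation. {\it Journal of the Royal Statistical Society, Series B, 82}, 601--627.

\bibitem{RS22} Rohatgi, D., \& Syrgkanis, V. (2022). Robust generalized method of moments: a finite sample viewpoint. In {\it Advances in Neural Information Processing Systems 35}.

\bibitem{Ru16} Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. In {\it 57th IEEE Symposium on Foundations of Computer Science}, 258--265.

\bibitem{SS23} Solan, E., \& Solan, O. N. (2023). Browder's theorem through Brouwer's fixed point theorem. {\it American Mathematical Monthly, 130}, 370--374.

\bibitem{Zh26} Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., \& Lin, Z. (2026). Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. {\it arXiv:2610.00260}.

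\end{thebibliography}
\end{document}
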